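# Listening and queue size at throughput one on a restrained channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic protocols for $n$ stations on a multiple-access channel, against a leaky-bucket adversary with injection rate $1$ and burstiness $b\ge1$. Hradovich, Klonowski and Kowalski showed that such a system is stable with two stations switched on per round and about $4n^2+b$ queued packets. We ask how far these two costs can be reduced.

If at most $1+\lambda$ stations may be on per round on average, where $0<\lambda\le1$ and $n\ge4$, then the optimal queue size is $\Theta(n^2+n/\lambda+b)$. Thus listening can be reduced by a factor of order $n$ while the queues stay quadratic, and no further.

We also prove that every deterministic protocol, restrained or not, can be forced to queue $\left(\frac{8+\sqrt3}{16}-o(1)\right)n^2\approx0.608\,n^2$ packets. The previous lower bound was about $n^2/4$. On the other side, we reduce the bound for two switched-on stations to $(1+o(1))n^2+b$. Our protocols never switch on more than two stations and use a constant number of control bits per packet.

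## 1 Introduction

A device attached to a shared medium spends energy both when it transmits and when it listens. Hradovich, Klonowski and Kowalski [8] model a limited power supply by a *$k$-restrained channel*, on which at most $k$ stations are switched on in any round. Their adaptive protocol 12-O'clock is stable at the maximum injection rate $1$ with $k=2$. Its analysis bounds the total number of queued packets by $4n^2-2n+2+b$.

Two stations must sometimes be on together if any information is to pass between them. However, 12-O'clock keeps a listener on in every round, so half of its energy goes to coordination. The simulations in [8] compare protocols by the *average* number of switched-on stations and by the queue size. We study which pairs of these two values can be guaranteed in the worst case at rate $1$.

**Our contribution.** All results concern deterministic protocols, injection rate $1$ and burstiness $b\ge1$.

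First, we determine the trade-off up to constant factors. For $n\ge4$, $0<\lambda\le1$ and at most $1+\lambda$ switched-on stations per round on average, the optimal queue size is
$$\Theta(n^2+n/\lambda+b)$$
(Corollary 4.6). So one listener in every $\Theta(n)$ rounds is enough for quadratic queues, and any further saving is paid for by proportionally larger queues.

Second, we narrow the leading constant from both sides (Theorems 3.4 and 4.5). The table gives the coefficient of $n^2$.

| | Previous | This paper |
|---|---|---|
| Lower bound, any restraint | $1/4$ [6] | $(8+\sqrt3)/16\approx0.608$ |
| Upper bound, restraint $2$ | $4$ [8] | $1$ |

Hence the leading term of the bound in [8] can be improved by a factor of $4$, but not by a factor of $6.6$.

The lower bound needs a new adversary. A direct argument shows that the $i$-th smallest queue must hold about $i$ packets, which gives only $n^2/2$. To go further, the adversary rehearses an attack again and again. Whenever the protocol anticipates the next step, the adversary abandons the attempt and makes the protocol spend a packet that will not be replaced. Eventually the whole attack goes through.

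The lower bounds allow collision detection and unlimited control bits. The protocols need no collision detection and use a constant number of control bits. They bound queue sizes only and give no guarantee on packet delay.

### 1.1 Previous and related work

Chlebus, Kowalski and Rokicki [6] achieved throughput $1$ on the unrestrained channel with the protocol Move-Big-To-Front, which has queue size $O(n^2+b)$. They also proved a lower bound of about $n^2/4$, and we know of no later improvement of it. Anantharamu et al. [1] analyzed this protocol at smaller rates. Bieńkowski et al. [4] obtained queue size $n^2+O(n)+b$ by alternately scanning the stations and transmitting the packets found. In these protocols all stations are always on. Chlebus et al. [5] studied routing under a cap on switched-on stations, where each packet must also reach a given destination.

Below full load, less listening is known to suffice. Garncarek, Jurdziński and Kowalski [7] achieved stability at every rate below $1$ with stations that observe only their own queues. Bender et al. [3] gave a randomized protocol with constant throughput and polylogarithmically many channel accesses per packet.

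We use several earlier ideas. Our protocol takes the move-to-front rule from [6], the separation of scanning from transmitting from [4], and wake-ups by list position from [8]. Encoding a hash-table slot by the number of probes needed to find it is the idea of Belazzougui, Botelho and Dietzfelbinger [2]. Kang and Yu [9] used perfect hashing to shorten scheduling messages. Forcing wasted rounds by injecting into a pair of stations goes back to [6].

### 1.2 Organization of this paper

Section 2 defines the model. Section 3 presents the protocol and its analysis. Section 4 proves the two lower bounds. Open questions are in Appendix A.

## 2 Model

There are $n$ stations, named $1,\dots,n$, which know $n$ and the current round number. In each round a station transmits, listens or is switched off. If exactly one station transmits, the listeners hear its message and the packet in it leaves the system. A transmitter learns whether it succeeded. A round in which no packet leaves is *void*. Logarithms are binary, and $y_+=\max\{y,0\}$.

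**Channel restraint.** A station that is off gets no feedback. As in [8], it fixes its wake-up time when it switches off. A protocol has *restraint* $k$ if at most $k$ stations are on in every round. It has *average restraint* $\kappa$ if every execution satisfies
$$\limsup_{t\to\infty}\frac1t\sum_{s=1}^{t}(\text{number of stations on in round }s)\le\kappa .$$

**Packet arrival.** Queues are initially empty. A $(\rho,b)$-adversary injects at most $\rho t+b$ packets in any $t$ consecutive rounds, into stations of its choice. Here $\rho\le1$, and $b\ge1$ is an integer. Injections take place at the end of a round.

**Protocol families.** In an *adaptive* protocol, every message is a queued packet with a constant number of control bits attached. Our lower bounds hold for the larger family of *general* protocols. These are deterministic, but may use any restraint, collision detection, sender names, unlimited control bits and messages without packets. They may also wake a station upon an injection, and may know $\rho$ and $b$.

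**Protocol quality measures.** The *queue size* of a protocol is the supremum, over all executions, of the total number of packets queued at the end of a round. A protocol is *stable* if its queue size is finite.

## 3 Adaptive protocol

### 3.1 Census protocol

The protocol has integer parameters $L\ge1$ and $B\ge L+5$. We assume $n\ge2$.

**High level description.** Time is divided into *blocks* of $B$ rounds and *phases* of $n$ blocks. During each phase a *census* allots the blocks of the next phase to stations with many packets. Stations listen only to run the census. Asking a station whether it wants a block costs it one packet, or wastes a round if its queue is empty. A move-to-front rule limits this waste.

**Technical description.** A census allots block $1$ last, and it *succeeds* if it allots all $n$ blocks. The next phase is then *full*, and the station to which a block was allotted is the *holder* of that block. If the census fails, its allotment is cancelled and the next phase is *idle*, with no holders. Phase $1$ is idle.

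The stations occupy distinct positions $1,\dots,n$, initially equal to their names. Positions change only between phases. The station at position $i$ is the *visitor* of block $i$.

Suppose the visitor has $q$ packets at the start of its block, and that $h$ blocks of the current phase were allotted to it, whether cancelled or not. Its *demand* is
$$d=\left(\left\lfloor\frac{q-n}{B}\right\rfloor-h-3\right)_+ .$$
The visitor is *called* if the phase is idle or the current census has not yet succeeded. A called visitor with $d>0$ is a *donor*. A donor is allotted $d$ blocks, or all remaining blocks if fewer are left.

One station, the *clerk*, records which blocks have been allotted. A donor learns its blocks in an *exchange* with the clerk. An exchange lasts at most $L$ rounds and opens with a transmission by the clerk. In a full phase the first clerk is the holder of block $1$. An idle phase starts without a clerk. Its first donor therefore hears silence and takes the role itself. The role expires at the end of the phase.

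**Rounds of a block.**

- *Round $1$.* The holder tells the visitor whether it is called. Silence means that the phase is idle.
- *Round $2$.* In a full phase, a called visitor tells the holder whether it is a donor. We call this a *poll*. A visitor with an empty queue stays silent, which means "no".
- *Round $3$.* The clerk listens. A donor announces itself.
- *Rounds $4$ to $L+3$.* A donor runs the exchange with the clerk, and then transmits in any of these rounds that remain.
- *Round $L+4$.* A donor tells the holder whether the census has succeeded.
- *Round $B$.* Unless this is block $n$, the holder tells the station allotted the next block whether the census has succeeded. Silence tells that station that the phase is idle.

The holder transmits in every round for which this list names no other transmitter. A station allotted block $1$ knows that the phase is full. If two roles fall on one station, it makes the transmissions of both. A station with nothing to do is off.

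**Updating positions.** After an idle phase nothing changes. After a full phase, the last called visitor moves to position $1$, and every other called visitor increases its position by one. A called visitor knows whether it is the last: this happens exactly when it obtains block $1$ or has position $n$. So every station learns its next wake-up time while it is on.

### 3.2 Two exchanges

**Counter exchange.** Let $L=\lceil\log(n+1)\rceil$. The clerk sends the number of unallotted blocks, one bit per packet. The donor takes its blocks from the highest-numbered unallotted ones and replaces the clerk. The exchanges of one phase take at most $nL$ rounds in total.

The second exchange uses only a constant number of bits per block on average. Put $m=n-1$. Give each pair $(i,u)\in\{1,\dots,n\}^2$ a *probe sequence* with entries in $\{2,\dots,n\}$. For nonnegative integers $d_1,\dots,d_n$ with sum at most $m$, process the pairs $(i,u)$ with $u\le d_i$ in lexicographic order. Each pair takes the first entry of its sequence that is not yet taken. Let $G_{i,u}\ge1$ be the index of that entry.

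**Lemma 3.1.** *There are probe sequences such that $\sum_{i}\sum_{u\le d_i}\log G_{i,u}\le6m$ for every such vector $(d_1,\dots,d_n)$.*

*Proof.* Increasing $d_n$ only appends pairs, so it suffices to treat the $\binom{2m}{m}\le4^m$ vectors with sum exactly $m$. Choose all entries independently and uniformly, and fix one vector.

Conditionally on the earlier pairs, the index of the $j$-th pair is geometric with mean $m/(m-j+1)$. By Jensen's inequality,
$$\mathbb E\prod\sqrt{G_{i,u}}\le\sqrt{m^m/m!}\le e^{m/2}.$$
By Markov's inequality, $\prod G_{i,u}>2^{6m}$ has probability at most $(\sqrt e/8)^m$. The probability that some vector fails is at most $(\sqrt e/2)^m<1$. ∎

**Hashing exchange.** The sequences of Lemma 3.1 are part of the code, and only finitely many of their entries are ever used. The clerk stays the same until the phase ends.

After the clerk's opening transmission, the donor at position $i$ requests blocks one at a time. If one of the blocks $2,\dots,n$ is free, the clerk answers the $u$-th request with $G_{i,u}$ in binary, followed by an end mark. Otherwise it answers "block 1" or "none". The donor says "done" when its demand is met or a request is refused. Each symbol is carried by one packet.

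Opening, closing and a refused request take at most $4$ rounds per donor. A granted request takes at most $3+\log G_{i,u}$ rounds, or $2$ rounds for block $1$. So the exchanges of one phase take at most $4n+3n+6n=13n$ rounds *in total*. We set $L=13n$.

### 3.3 Analysis and bounds

The next two lemmas hold for both exchanges.

**Lemma 3.2.** *The protocol has restraint $2$ and causes no collisions. The only void rounds of full phases are polls of stations with empty queues. After being a donor, and until it is a donor again, a station has packets for at least $n$ polls.*

*Proof.* We use induction on rounds. Suppose that so far every station has had a packet when due to transmit, except possibly at polls of non-donors.

Then rounds $1$ and $B$ of a block are silent exactly in idle phases, so all stations know their roles. In particular, the holder knows whether to yield round $2$, and learns there whether to yield rounds $3$ to $L+4$. In each round at most one role transmits and at most one listens. In a full phase exactly one role is due to transmit.

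It remains to check the supply of packets. Every holder and clerk was a donor in the current or previous phase. Consider the latest block in which a station was a donor. At its start the station had at least $n+(h+d+3)B$ packets. From then until it is a donor again, and apart from later polls, it sends at most:

- $(h+d)B$ packets as a holder;
- $L+3$ packets in rounds $2$ to $L+4$ of that block;
- $L$ further packets as a clerk in that phase, and $L$ in the next.

These total at most $(h+d+3)B$, which leaves $n$ packets for polls. All the listed duties end with the next phase, and by then the station has been polled at most once more. So it has packets for all of them. ∎

**Lemma 3.3.** *Against a $(\rho,b)$-adversary with $\rho\le1$, the queue size is at most $n^2+8nB+b$.*

*Proof.* Add an imaginary phase $0$ with no packets and a failed census. Fix a round $t$ in a phase $p\ge1$, and let $f<p$ be the last earlier phase whose census failed. Then phase $f+1$ is idle and phases $f+2,\dots,p$ are full.

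Every station $x$ was called in phase $f$. Let $q_x,h_x,d_x$ be its values at that time. We have $\sum h_x\le n$ and $\sum d_x<n$. Let $v_x$ be the number of silent polls of $x$ in phases $f+2,\dots,p$. We claim that
$$q_x+v_x\le n+(h_x+d_x+4)B.\tag{1}$$
If $v_x=0$, this follows from the definition of the demand.

Suppose $v_x>0$. In phases $f+2,\dots,p-1$ the census succeeds, so only donors move to the front, and every poll of a non-donor increases its position. Hence in phases $f+2,\dots,p$ station $x$ is polled at most $n$ times in a row without being a donor. By Lemma 3.2, all its silent polls precede the first time, if any, that it is a donor after phase $f$.

Between the start of its block in phase $f$ and that time, $x$ sends at most $(h_x+3)B$ packets apart from these at most $n$ polls, because the allotment of phase $f$ was cancelled. Its queue becomes empty in this period. Therefore $q_x\le(h_x+3)B+n-v_x$, which proves (1).

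Summing (1) gives $\sum(q_x+v_x)\le n^2+6nB$. Let $T$ be the number of rounds from the start of phase $f$ through round $t$. At most $T+b$ packets are injected in these rounds. At least $T-2nB-\sum v_x$ packets leave after phase $f+1$ and by round $t$. So at the end of round $t$ the queues hold at most
$$\sum q_x+(T+b)-\Big(T-2nB-\sum v_x\Big)\le n^2+8nB+b$$
packets. ∎

**Theorem 3.4.** *Let $n\ge2$ and $0<\lambda\le1$. For each of the bounds*

*(a) $n^2+O\big((n\log n)/\lambda\big)+b$,*

*(b) $O(n^2+n/\lambda)+b$,*

*there is an adaptive protocol with restraint $2$ and average restraint $1+\lambda$ whose queue size satisfies that bound against every $(\rho,b)$-adversary with $\rho\le1$. The protocols do not know $\rho$ or $b$.*

*Proof.* Each round has at most one transmitter. Outside exchanges, listening occurs in at most five rounds per block.

For (a), use the counter exchange with $B=\lceil(L+5)/\lambda\rceil$. A phase has at most $(L+5)n\le\lambda nB$ listening rounds.

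For (b), use the hashing exchange with $B=\max\{13n+5,\lceil18/\lambda\rceil\}$. A phase has at most $18n\le\lambda nB$ listening rounds.

In both cases Lemma 3.3 gives the queue size. ∎

For example, part (a) with $\lambda=n^{-1/2}$ gives queue size $(1+o(1))n^2+b$ and average restraint $1+o(1)$ simultaneously.

## 4 Limitations of protocols with throughput 1

Fix a general protocol that is stable against the $(1,1)$-adversary. Lower bounds for this adversary hold for every $b\ge1$.

Call a finite execution *steady* if, for every $s$, its first $s$ rounds contain $s$ or $s+1$ injections. The $(1,1)$-adversary can produce every steady execution. In such an execution the number of queued packets is at least the number of void rounds so far. By stability, some steady execution has the maximum possible number $Q$ of void rounds. Fix one.

A *configuration* is a steady extension of this execution that has exactly as many injections as rounds. One exists, since we may append a round without injections if needed. By the choice of $Q$:

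- no steady extension of a configuration contains a new void round;
- exactly $Q$ packets are queued in every configuration.

It therefore suffices to bound $Q$ from below.

### 4.1 Listening

**Theorem 4.1.** *Let $n\ge4$, $g=\lfloor n/4\rfloor$ and $\lambda>0$. A general protocol with average restraint $1+\lambda$ has queue size at least $\frac{g}{8\lambda}-\frac g2$ against the $(1,1)$-adversary.*

*Proof.* Form $g$ disjoint groups of four stations, numbered modulo $g$, and put $M=\lfloor2Q/g\rfloor+1$. Starting from any configuration, we construct a *stage* of $2gM$ rounds. The adversary chooses two *hot* stations in each group. In round $2s-1$ of the stage it injects one packet into each hot station of group $s\bmod g$. For every choice of hot stations, this extension is steady and ends in a configuration.

For each station $x$ in a group, simulate $x$ alone, assuming that it is hot and that all its transmissions succeed. Stop when it first listens or the stage ends. Let $T_x$ be the set of rounds in which it transmits. No stage has a void round, so whenever $x$ is hot, it follows this simulation until it first listens.

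Any two of these stations can be hot together, and collisions do not occur. So the sets $T_x$ are pairwise disjoint. In each group, make hot the two stations with the smallest $|T_x|$. The sets $T_x$ of the hot stations then have total size at most $gM$.

Suppose that $k$ hot stations never listen during the stage. They receive $kM$ packets and send at most $gM$. Thus $(k-g)M\le Q$, and so $k<3g/2$. More than $g/2$ of the $2g$ hot stations therefore listen.

The stage has at most $4Q+2g$ rounds, and each of them has a transmitter. Repeating stages forever gives $\lambda\ge g/(8Q+4g)$, which is the claimed bound. ∎

### 4.2 Queue size

We first show that the protocol must serve stations in a fixed order until it reaches one that has received new packets. Assume $n\ge3$.

**Lemma 4.2.** *For every configuration there is a finite sequence of stations $y_1,\dots,y_N$, possibly with repetitions, that contains all but exactly two stations and has the following property. For each $t\le N$, in all steady extensions by $t$ rounds that inject nothing into $y_1,\dots,y_t$, the same messages are sent, and their senders are $y_1,\dots,y_t$.*

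*Proof.* Suppose that $y_1,\dots,y_{t-1}$ are defined and that the set $U$ of the other stations has at least three members. Consider the steady extensions by $t$ rounds that inject only into $U$. They share their first $t-1$ messages, so the action of a station in round $t$ depends only on its own new injections. Let $A$ be the set of stations that transmit in round $t$ if they have received none.

If $|A|\ge2$, choose two members of $A$ and inject one packet per round into a station of $U$ different from both. Round $t$ is then a collision, which is impossible.

If $A=\emptyset$, consider the pattern of one packet in every odd round. Among three stations of $U$, two make the same decision about transmitting in round $t$ when given this pattern. Give it to both. The extension is steady, and round $t$ is silent or a collision, which is again impossible.

So $A$ has one member, which we call $y_t$. If $y_t$ receives no packets, it sends a fixed message in round $t$. No other station transmits, because the round is not void.

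We continue until only two stations are missing. This must happen, since injecting $t$ packets into a missing station shows that $t\le Q$. ∎

A *move* of length $t$, where $0\le t\le N$, injects one packet per round for $t$ rounds into stations outside $\{y_1,\dots,y_t\}$. It leads to another configuration. We say that $y_1,\dots,y_t$ are *served* in the move. Each served station loses at least one packet, and no other station loses any.

Put $\Delta=3+\sqrt{2n}$.

**Lemma 4.3.** *In every configuration, the $i$-th smallest queue holds at least $i-\Delta$ packets.*

*Proof.* Let $s$ be the size of that queue, and let $S$ be a set of $i$ stations with at most $s$ packets each. While $|S|\ge3$, make a move that serves all but exactly two members of $S$. Inject all its packets into one of these two and delete that station from $S$. Call the other one *spared*.

The station deleted in step $j$ received nothing in the earlier steps, and in each of them it was served or spared. So it was spared at least $j-1-s$ times. There are at most $n$ steps, and each spares one station. Hence
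$$\sum_{j=1}^{i-2}(j-1-s)_+\le n .$$
This gives $i-3-s\le\sqrt{2n}$. ∎

Lemma 4.3 already yields $Q\ge n^2/2-O(n^{3/2})$. To improve on it, let $n$ be large and set
$$\alpha=\frac{\sqrt3+1}{4},\qquad H=\lfloor\alpha n\rfloor,\qquad m=\lfloor n-H-\Delta\rfloor-2 .$$

Call a station *rich* if it has more than $H$ packets. Start from a configuration with the fewest rich stations. Let $w_1,\dots,w_r$ be its rich stations, and let $Z$ be the set of the others. Lemma 4.3 gives $|Z|\le H+\Delta$, so $r\ge m+2$.

The *room* of a station of $Z$ is $H$ minus its number of packets. A move is *legal* if all rooms stay nonnegative. From now on we make only legal moves. No station of $Z$ becomes rich, so by minimality all of $w_1,\dots,w_r$ stay rich.

Let $R_j=\{w_j,\dots,w_r\}$. For $j\le m$ this set has at least three members, so the sequence of Lemma 4.2 contains one of them. Let $y_{\tau+1}$ be the first. Call the configuration *$j$-blocked* if the stations of $Z\setminus\{y_1,\dots,y_\tau\}$ have total room at most $\tau$. The adversary has one of two moves.

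- If the configuration is $j$-blocked, a *$j$-strike* is the move of length $\tau$ that injects all its packets into $w_j$.
- Otherwise, a *$j$-retreat* is a legal move of length $\tau+1$ that injects only into $Z\setminus\{y_1,\dots,y_\tau\}$. There is enough room for it, and it removes a packet from $R_j$.

**Lemma 4.4.** *Let $0\le j\le m$. From every configuration reached by legal moves, there is a finite sequence of legal moves that injects nothing into $R_{j+1}$ and whose last $j$ moves are a $1$-strike, a $2$-strike, …, a $j$-strike.*

*Proof.* For $j=0$ take the empty sequence. For $j\ge1$, run the sequence given by the lemma for $j-1$. If the resulting configuration is $j$-blocked, make a $j$-strike and stop. Otherwise make a $j$-retreat and start again from the new configuration.

A failed attempt injects nothing into $R_j$ and removes at least one packet from it. So at most $Q$ attempts fail. ∎

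**Theorem 4.5.** *Every general protocol has queue size at least*
$$\frac{8+\sqrt3}{16}\,n^2-O(n^{3/2})$$
*against the $(1,1)$-adversary.*

*Proof.* Consider the $m$ consecutive strikes given by Lemma 4.4. Let $P_j$ be the set of stations of $Z$ served in the $j$-strike. Let $u_x^j$ be the room of $x\in Z$ after that strike. We show that each strike serves stations with a large total room, and then that the rooms cannot sustain this for $m$ strikes unless $Q$ is large.

*One strike.* Consider the configuration after the $j$-strike, and let $\tau$ be the length of that strike. The number $Q$ equals $nH$, plus the total excess of the rich stations over $H$, minus the total room.

Station $w_j$ has excess at least $\tau$. By Lemma 4.3, the other stations have total excess at least
$$\sum_{i=1}^{n-1}(i-\Delta-H)_+\ge m^2/2.$$
The stations of $Z\setminus P_j$ have total room at most $\tau$, since the strike began in a $j$-blocked configuration. The two terms $\tau$ cancel, and we obtain
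$$\sum_{x\in P_j}u_x^j\ \ge\ Y:=nH+\frac{m^2}{2}-Q\qquad(1\le j\le m).\tag{2}$$

*One station.* Fix $x\in Z$. Let $a_x=u_x^m$, and let $k\le m$ be the number of these strikes that serve $x$. The station receives no packets during the strikes, so its room never decreases, and it grows by at least one in each strike that serves it. Hence
$$\sum_{j:\,x\in P_j}u_x^j\le ka_x-\binom k2,\qquad u_x^1\le a_x-k+1.\tag{3}$$

*Summation.* Put $\beta=(\sqrt3-1)/4$ and $\theta=\beta n$. For $a\ge0$ define, with $k$ ranging over the reals,
$$F(a)=\theta a+\max_{0\le k\le m}\Big(k(a-\theta)-\frac{k^2}{2}\Big)=\theta a+\frac{(a-\theta)_+^2-(a-\theta-m)_+^2}{2}.$$
Add the $m$ inequalities (2), and add the first of them once more with weight $\theta$. Rooms are nonnegative, so (3) gives
$$(m+\theta)Y\le\sum_{x\in Z}\Big(\sum_{j:\,x\in P_j}u_x^j+\theta u_x^1\Big)\le\sum_{x\in Z}F(a_x)+O(n^2).$$

The function $F$ is nonnegative and nondecreasing. Let $D=H+\Delta$. By Lemma 4.3, the $i$-th largest of the numbers $a_x$ is at most $D-i$. Therefore
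$$\sum_{x\in Z}F(a_x)\le\int_0^DF(a)\,da=\frac{\theta D^2}{2}+\frac{(D-\theta)^3-(D-\theta-m)^3}{6}.$$

We have $D=\alpha n+O(\sqrt n)$, $m=(1-\alpha)n+O(\sqrt n)$ and $\alpha-\beta=1/2$. So, up to $O(n^{5/2})$, the right side equals
$$\left(\frac{\beta\alpha^2}{2}+\frac{1/8-\beta^3}{6}\right)n^3=\left(\frac{1+\sqrt3}{64}+\frac{3-\sqrt3}{64}\right)n^3=\frac{n^3}{16}.$$
Since $m+\theta=n/2+O(\sqrt n)$, it follows that $Y\le n^2/8+O(n^{3/2})$. By the definition of $Y$,
$$Q\ge\Big(\alpha+\frac{(1-\alpha)^2}{2}-\frac18\Big)n^2-O(n^{3/2})=\frac{8+\sqrt3}{16}\,n^2-O(n^{3/2}).\qquad∎$$

A single burst forces queue size at least $b$. Together with Theorems 3.4, 4.1 and 4.5, this gives the trade-off.

**Corollary 4.6.** *Let $n\ge4$, $0<\lambda\le1$ and $b\ge1$. Among deterministic protocols with average restraint $1+\lambda$, the optimal queue size against the $(1,b)$-adversary is $\Theta(n^2+n/\lambda+b)$. This holds both for general protocols and for adaptive protocols with restraint $2$.*

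## Appendix A. Conclusions and discussions

At injection rate $1$, the order of the optimal queue size depends on the average restraint. Raising the peak restraint above $2$, or allowing longer control messages, does not improve it.

We have not determined the exact coefficient of $n^2$. It lies between $(8+\sqrt3)/16$ and $1$ for every restraint $k\ge2$, and we do not know whether it depends on $k$. The executions built in Lemma 4.4 may be exponentially long, so it is natural to ask whether a coefficient above $1/2$ can be forced in polynomially many rounds. Finally, the probe sequences of Lemma 3.1 come from a probabilistic argument. An efficient construction would make the protocol of Theorem 3.4(b) explicit, as the protocol of part (a) already is.
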